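# MANY DECISIONS, FEW OUTCOMES: SHARP REGRET TRANSFER FOR ARBITRARY LEARNERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A misspecified forecast of $K$ outcomes is used in $m$ decision tasks and is charged, in each context, the largest task regret plus a proper baseline. Anonymous (2027) characterized the best risk ratio attainable by minimizing one proper score and showed that it can equal $m$. We characterize the best ratio attainable by any learning algorithm, for every task family. Its worst case is exactly $\min\{m,K\}$ for unrestricted learners and exactly $\min\{m,K+1\}$ for randomized learners that stay in the report class. A deterministic learner in the class achieves $\min\{m,2K\}$. In contrast, the worst case of score minimization is $m$ even with two outcomes, and even if the score is chosen after the population is known. Our learners attain the optimal factor of each family with an additive error of order $\sqrt{\log N/n}$ for $N$ predictors and $n$ observations. For independent shared components, we prove that the known covering factor is optimal among all algorithms.

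## 1 INTRODUCTION

Users who act on the same forecast are hurt by different errors. When no available predictor is correct, the learning procedure determines which errors remain. Anonymous (2027) found the best protection offered by minimizing a fixed proper score, and left other procedures outside that benchmark. We determine the best protection offered by any learner.

Let $R_j(p,q)$ be the regret of task $j$ when it acts on report $q$ and the truth is $p$, with task weights absorbed into the losses. We keep their target,

$$T(p,q)=\varepsilon D_{F_0}(p,q)+\max_{1\le j\le m}R_j(p,q),\tag{1}$$

where $D_{F_0}$ is a strictly proper baseline divergence and $\varepsilon>0$. A predictor $h$ has risk $\mathcal R(h)=\mathbb E\,T(p_X,h(X))$, and $\mathcal R^\star$ is the least risk in a report class $\mathcal H$. Their Theorem 2.2 identifies the best uniform ratio $\mathcal R(h)/\mathcal R^\star$ of a score minimizer with the distortion

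$$\kappa^\star=\inf\{\kappa\ge1:\ T\le D\le\kappa T\text{ for some proper-score divergence }D\}.\tag{2}$$

A score evaluates each predictor separately, through the joint law of its report and the outcome. A general learner can also compare the reports that different predictors make in the same context. Our main theorem determines exactly what this is worth. It expresses $\kappa^\star$ and three optimal learning factors as best constants in a single inequality, under four different conditions (Theorem 2.2).

The resulting bounds depend on the number of outcomes, however many tasks there are (Theorem 3.1).

**Table 1:** Supremum of each factor over families of $m$ tasks, for every $m\ge1$ and $K\ge2$.

| Procedure | Factor | Worst case |
|---|---|---|
| Proper-score minimization | $\kappa^\star$ | $m$ |
| Output in $\mathcal H$, with high probability | $\alpha_{\rm sel}$ | between $\min\{m,K+1\}$ and $\min\{m,2K\}$ |
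| Output in $\mathcal H$, in expectation | $\alpha_{\rm lot}$ | $\min\{m,K+1\}$ |
| Any output, in expectation | $\alpha_{\rm free}$ | $\min\{m,K\}$ |

Score minimization can therefore be suboptimal by an unbounded factor. For independent shared components, however, all four factors coincide (Theorem 3.3). This extends the lower bounds in Theorems 3.3 and 3.5 of Anonymous (2027) from scores to all algorithms.

## 2 OPTIMAL LEARNING FACTORS

Let $\Delta$ be the probability simplex on $K\ge2$ outcomes. Task $j$ has a nonempty compact set $L_j\subset\mathbb R^K$ of loss vectors and a Borel decoder $\ell_j(q)\in\arg\min_{\ell\in L_j}\langle q,\ell\rangle$. Its regret is $R_j(p,q)=\langle p,\ell_j(q)-\ell_j(p)\rangle$. This covers finite-action tasks with arbitrary decision boundaries and tie rules.

A finite convex entropy $F$ with selected subgradients $f$ has divergence $D_{F,f}(p,q)=F(p)-F(q)-\langle f(q),p-q\rangle$. These are the divergences allowed in (2). The baseline $F_0$ is strictly convex and $C^1$ on a relative neighborhood of $\Delta$. Its loss vector is $s_0(q)_y=-F_0(q)-\langle\nabla F_0(q),e_y-q\rangle$. Put

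$$s_j=\varepsilon s_0+\ell_j,\qquad D_j(p,q)=\langle p,s_j(q)-s_j(p)\rangle\qquad(1\le j\le m).$$

Then $D_j\ge0$ and $T=\max_jD_j$. Taking $D=\sum_jD_j$ in (2) gives the known bound $\kappa^\star\le m$.

A point of $\Delta$ is *regular* if its coordinates are positive and every task has a unique optimal loss vector there. Regular points are dense (Appendix A).

An *instance* consists of a finite context set $\mathcal X$, a law on $\mathcal X$, a truth map $x\mapsto p_x$, and a finite class $\mathcal H$ of maps $\mathcal X\to\Delta$. A *learner* knows $T$, $\mathcal X$ and $\mathcal H$. It observes $n$ i.i.d. pairs $(X_t,Y_t)$ with $Y_t\sim p_{X_t}$, may randomize, and returns $\hat h:\mathcal X\to\Delta$.

**Definition 2.1 (Learning factors).** For a learner, a number $\alpha\ge1$ and a function $\varphi$, let

$$e_{n,N}=\sup_{\text{instances with }|\mathcal H|\le N}\mathbb E\,\varphi\big(\mathcal R(\hat h)-\alpha\mathcal R^\star\big).$$

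The learner *achieves* $\alpha$ if $\limsup_ne_{n,N}\le0$ for every $N$. The infimum of achievable $\alpha$ is

- the *free factor* $\alpha_{\rm free}$ when $\varphi(z)=z$ and $\hat h$ is unrestricted;
- the *lottery factor* $\alpha_{\rm lot}$ when $\varphi(z)=z$ and $\hat h\in\mathcal H$;
- the *selection factor* $\alpha_{\rm sel}$ when $\varphi(z)=z_+$ and $\hat h\in\mathcal H$.

Empirical minimization of a bounded score converges uniformly in $\mathcal X$, and the definition asks the same of every learner. Without this requirement, a learner could simply estimate each $p_x$.

A *triple* is a finitely supported random element $(P,Q,Q')$ of $\Delta^3$, representing a truth, a comparator's report and a competing report. Given the triple, the outcome $Y$ has law $P$. We consider the inequality

$$\mathbb E\,T(P,Q')\le\beta\,\mathbb E\,T(P,Q).\tag{3}$$

**Theorem 2.2 (Operational equivalence for all learners).** *For every task family, each factor below equals the least $\beta\ge1$ such that (3) holds for all triples satisfying the stated condition.*

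| Factor | Condition |
|---|---|
| $\kappa^\star$ | $(Q',Y)$ and $(Q,Y)$ have the same law |
| $\alpha_{\rm sel}$ | $Q'$ and $Q$ have the same law, and $Y$ is independent of $(Q,Q')$ |
| $\alpha_{\rm lot}$ | $Q'$ and $Q$ have the same law, $Y$ is independent of $Q$, and $Q'$ is independent of $(P,Q)$ |
| $\alpha_{\rm free}$ | $Q$ is constant, and $Q'=\mathbb EP$ is regular |

*Consequently, $\alpha_{\rm free}\le\alpha_{\rm lot}\le\alpha_{\rm sel}\le\kappa^\star\le m$.*

The first row follows from compactness and linear programming duality (Appendix B). For the other lower bounds, we vary the truth across so many contexts that the sample cannot distinguish it from a constant (Appendix C). For the upper bounds, (3) supplies bounded linear majorants of risk differences, and single labels estimate these without bias (Appendix D). In the final chain, the first two inequalities hold by definition. The third holds because the selection condition implies the score condition.

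The first row also strengthens the converse of Anonymous (2027), whose hard instance depends on the score.

**Corollary 2.3 (One instance for all scores).** *For every $1\le\kappa<\kappa^\star$, there is an instance with two predictors and $\mathcal R^\star>0$ on which all finite-valued strictly proper scores have the same unique population minimizer, and its risk exceeds $\kappa\mathcal R^\star$.*

Tuning the score to the population therefore cannot improve the worst case. We next show that changing the procedure can.

## 3 SHARP BOUNDS IN THE NUMBER OF OUTCOMES

**Theorem 3.1 (Worst-case factors).** *Every family of $m$ tasks on $K$ outcomes satisfies*

$$\alpha_{\rm free}\le\min\{m,K\},\qquad\alpha_{\rm lot}\le\min\{m,K+1\},\qquad\alpha_{\rm sel}\le\min\{m,2K\}.$$

*For each fixed $m\ge1$, $K\ge2$, $F_0$ and $\varepsilon>0$, the suprema over families of $m$ two-action tasks are*

$$\sup\alpha_{\rm free}=\min\{m,K\},\qquad\sup\alpha_{\rm lot}=\min\{m,K+1\},\qquad\sup\kappa^\star=m.$$

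The upper bounds hold because an extremal law of the truth has few atoms, and only one task matters at each atom.

**Lemma 3.2 (Few active tasks).** *Let $q,q'\in\Delta$, and let $P,P'$ be finitely supported random points of $\Delta$ with common mean $c$. Then*

$$\mathbb E\,T(P,q')\le K\,\mathbb E\,T(P,q)+K\,T(c,q'),\tag{4}$$

$$\mathbb E\,T(P,q')+\mathbb E\,T(P',q)\le(K+1)\{\mathbb E\,T(P,q)+\mathbb E\,T(P',q')\}.\tag{5}$$

*Both inequalities also hold for $\varepsilon=0$.*

*Proof.* For (4), fix the possible values of $P$ and vary their probabilities while keeping the mean $c$. The feasible weights form a polytope defined by nonnegativity and $K$ linear equations, which already force total mass one. The left side minus the right side is affine in the weights, so it is maximized at a vertex. We may thus assume that $P$ has at most $K$ atoms.

At each atom $p$, choose $j$ with $D_j(p,q')=T(p,q')$, and let $D$ be the sum of the chosen divergences. Then $0\le D\le KT$, and $D(p,q')-D(p,q)$ is linear in $p$. Hence

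$$\mathbb E\,T(P,q')\le\mathbb E\,D(P,q')=\mathbb E\,D(P,q)+D(c,q')-D(c,q)\le K\,\mathbb E\,T(P,q)+K\,T(c,q').$$

For (5), vary both laws and let their common mean vary too. There are $K$ equations for equality of the means and one normalization. At a vertex, the two laws have at most $K+1$ atoms in total. Choose a task attaining $T(p,q')$ at each atom of $P$, and a task attaining $T(p,q)$ at each atom of $P'$. Their sum satisfies $D\le(K+1)T$. The left side of (5) is at most

$$\mathbb E\,D(P,q')+\mathbb E\,D(P',q)=\mathbb E\,D(P,q)+\mathbb E\,D(P',q'),$$

where the equality uses the common mean. This proves (5). ∎

We now verify (3) in the three learning rows, writing $c=\mathbb EP$. For the free row, take $q'=c$ in (4) to get $\beta=K$. For the lottery row, let $(P',Q')$ be an independent copy of $(P,Q)$. Given $(Q,Q')$, both truths have mean $c$, so averaging (5) gives $\beta=K+1$. For the selection row, $\mathbb E[P\mid Q,Q']=c$. Equality of the report laws and convexity of $T(\cdot,q)$ give

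$$\mathbb E\,T(c,Q')=\mathbb E\,T(c,Q)\le\mathbb E\,T(P,Q).\tag{6}$$

Applying (4) conditionally on $(Q,Q')$ then gives $\beta=2K$. With Theorem 2.2, this proves the upper bounds in Theorem 3.1. Appendix E constructs the extremal families.

We next turn to the shared-component tasks of Anonymous (2027). Take $p_0\in\operatorname{ri}\Delta$, linearly independent vectors $v_1,\dots,v_d$ with coordinate sum zero, and $A=(a_{ji})\in\mathbb R_+^{m\times d}$ with $\bar a_i=\max_ja_{ji}>0$. Task $j$ chooses $\sigma\in\{-1,1\}^d$ and loses $-\sum_ia_{ji}\sigma_i\langle v_i,e_y-p_0\rangle$ on outcome $y$. All tasks break a tie in component $i$ the same way. Their Theorem 3.5 states that $\kappa^\star$ equals

$$C(A)=\max\{\bar a^\top r:r\ge0,\ Ar\le\mathbf1\}=\min\{\mathbf1^\top u:u\ge0,\ A^\top u\ge\bar a\}.$$

**Theorem 3.3 (The covering factor binds every learner).** *For these tasks,*

$$\alpha_{\rm free}=\alpha_{\rm lot}=\alpha_{\rm sel}=\kappa^\star=C(A).$$

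*The lower bound holds already for classes of two constant predictors and a known context law.*

The witness is a truth with $d+1$ equally likely values near $p_0$ (Appendix E.2). Quadratic tasks behave differently.

**Proposition 3.4 (Quadratic tasks).** *If $D_{F_0}(p,q)$ and every $R_j(p,q)$ are quadratic forms in $p-q$, then $\alpha_{\rm free}\le4$ and $\alpha_{\rm sel}\le9$.*

Here $T(p,q)=\|p-q\|^2$ for a norm on the tangent space. In the free row, write $P-c=(P-Q)+(Q-c)$. In the selection row, write $P-Q'=(P-Q)+(Q-c)+(c-Q')$. By Jensen's inequality and (6), each summand has mean squared norm at most $\mathbb E\|P-Q\|^2$. The triangle inequality in $L^2$ gives the two bounds.

By comparison, the orthogonal quadratic family has $\kappa^\star=m(1+\varepsilon)/(1+m\varepsilon)$ (Anonymous, 2027, Theorem H.1), which tends to $m$ as $\varepsilon\downarrow0$.

## 4 MISSPECIFIED LEARNING FROM FINITE SAMPLES

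Let $N=\max\{2,|\mathcal H|\}$ and define the loss scale

$$B=\varepsilon\sup_{q,q'}\|s_0(q)-s_0(q')\|_\infty+B_0,\qquad B_0=\max_j\max_{\ell,\ell'\in L_j}\|\ell-\ell'\|_\infty.$$

**Theorem 4.1 (Attainment at finite sample size).** *For $\alpha=\alpha_{\rm free}$ there is an unrestricted learner, and for $\alpha=\alpha_{\rm lot}$ a learner with output in $\mathcal H$, such that on every instance*

$$\mathbb E\,\mathcal R(\hat h)\le\alpha\mathcal R^\star+3\alpha B\sqrt{\frac{\log N}{n}}.$$

*For $\alpha=\alpha_{\rm sel}$ there is a deterministic learner with output in $\mathcal H$ such that, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal R(\hat h)\le\alpha\mathcal R^\star+12\alpha B\sqrt{\frac{\log(N/\delta)}{n}}.$$

With Theorem 3.1, these bounds are uniform in the number of tasks at a fixed loss scale. The learners in Appendix D use concave envelopes, and we do not claim that they are efficient. The worst-case-optimal lottery factor $K+1$ has a simpler implementation.

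**Proposition 4.2 (A pairwise learner).** *For finite-action tasks, one can compute a distribution $\pi$ on $\mathcal H$ such that, with probability at least $1-\delta$,*

$$\sum_h\pi_h\mathcal R(h)\le(K+1)\mathcal R^\star+(K+2)B\sqrt{\frac{2\log(N/\delta)}{n}}.$$

*Given the reports and their baseline losses on the sample, this requires one matrix game on $\mathcal H$ and at most $nN^2$ linear programs, each of size polynomial in $K$ and $\sum_j|L_j|$.*

This learner replaces the difference of two scores by an antisymmetric comparison that depends on both reports (Appendix D.3).

## 5 RELATED WORK

The closest work is Anonymous (2027). The target (1), the distortion (2), the sum bound, the covering formula and the use of small crossings to suppress the baseline are all theirs. Our threshold example for $\kappa^\star$ uses their curvature-charge mechanism. Score choice under misspecification was studied by Elliott et al. (2016), and recent score designs include Plaud et al. (2026) and Sharma (2026). The mean minimizes every expected Bregman divergence (Banerjee et al., 2005). Inequality (4) shows that it is within a factor $K$ of optimal for any finite maximum of them.

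Our three learning factors are modeled on hypothesis selection in total variation. There the optimal constants are $3$ for selection, $3-2/N$ for mixtures and $2$ for unrestricted output (Yatracos, 1985; Mahalanabis & Štefankovič, 2008; Bousquet et al., 2019; Aamand et al., 2025). Aamand et al. (2026) and Kale et al. (2026) obtain fast algorithms through multiplicative weights. Li et al. (2026) prove an optimal proper factor $3$ in misspecified regression. These results concern other losses. The target (1) is in general asymmetric, discontinuous in the report, and without a triangle inequality. Proposition 3.4 is the case where the familiar metric argument applies. Hiding structure in a domain too large for repeated observations is a standard lower-bound device (Bousquet et al., 2019; Barber, 2020).

Omniprediction controls each task's average loss separately (Gopalan et al., 2022; Hu et al., 2026). In (1) the maximum lies inside the expectation, so the relevant task depends on the unobserved $p_x$. Our upper bounds borrow the combination of exponential weights and a minimax step from approachability and online calibration (Blackwell, 1956; Foster & Hart, 2021; Noarov et al., 2023; Farina & Perdomo, 2026). What we add is the choice of tests that makes the factor exactly optimal.

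Concave envelopes over posteriors and their Carathéodory support bounds are standard in information design (Aumann & Maschler, 1995; Kamenica & Gentzkow, 2011). Laraki (2004) studies their Lipschitz regularity. The potential in Appendix D is the classical construction from cyclic monotonicity (Rockafellar, 1970). The final step of Proposition 4.2 computes a maximal lottery (Fishburn, 1984).

## 6 CONCLUSION AND LIMITATIONS

The optimal risk factor over all learners has an exact variational formula for every task family, and it never exceeds the number of outcomes. Proper scores attain it for independent shared components but can miss it by an unbounded factor elsewhere.

One worst-case constant remains undetermined. Theorem 2.2 characterizes $\alpha_{\rm sel}$ for each family, but for $m>K+1$ we only place its supremum between $K+1$ and $\min\{m,2K\}$. We treat finite report classes and bounded losses on the full simplex. We give no efficient method for evaluating the variational formulas.

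## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A GUIDE TO THE SUPPLEMENT

Write $\beta_{\rm score},\beta_{\rm sel},\beta_{\rm lot},\beta_{\rm free}$ for the least constants $\beta\ge1$ in the four rows of Theorem 2.2. The last three are finite by the calculation after Lemma 3.2, which does not use that theorem. Appendix B proves $\beta_{\rm score}=\kappa^\star$. For the other rows, Appendix C proves $\alpha\ge\beta$ and Appendix D proves $\alpha\le\beta$. Appendix E contains the examples.

**Notation.** We write $z_+=\max\{z,0\}$ and $z_-=(-z)_+$. A *spread* of $c\in\Delta$ is a finitely supported law on $\Delta$ with mean $c$. Since each $s_j$ is a proper loss,

$$T(p,q)=\sup_{1\le j\le m,\ r\in\Delta}\langle p,s_j(q)-s_j(r)\rangle.$$

We use this formula to extend $T(\cdot,q)$ to $\mathbb R_+^K$. The extension is convex, positively homogeneous and $B$-Lipschitz in $\ell_1$. In particular, $0\le T\le B$ on $\Delta^2$.

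**Regular points.** The concave function $p\mapsto\min_{\ell\in L_j}\langle p,\ell\rangle$ is differentiable almost everywhere on $\mathbb R^K$. Every minimizer is a supergradient, so the minimizer is unique at each point of differentiability. Uniqueness is preserved by positive scaling of $p$. Regular points are therefore dense in $\Delta$.

If $q_n\to c$ and $c$ is regular, every limit point of $\ell_j(q_n)$ is optimal at $c$. Compactness gives $\ell_j(q_n)\to\ell_j(c)$. Thus $T(p,\cdot)$ is continuous at every regular point.

## B SCORE DUALITY

### B.1 The first row of Theorem 2.2

Suppose $T\le D\le\kappa T$ for a proper-score divergence $D$. If $(Q',Y)$ and $(Q,Y)$ have the same law, their expected scores agree. Hence

$$\mathbb E\,T(P,Q')\le\mathbb E\,D(P,Q')=\mathbb E\,D(P,Q)\le\kappa\,\mathbb E\,T(P,Q),$$

and $\beta_{\rm score}\le\kappa^\star$.

The converse is trivial if $\kappa^\star=1$. Otherwise fix $1\le\kappa<\kappa^\star$. For $s:\Delta\to\mathbb R^K$, put $D_s(p,q)=\langle p,s(q)-s(p)\rangle$. Consider the following inequalities, which are linear in $s$:

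$$T(p,q)\le D_s(p,q)\le\kappa T(p,q).\tag{7}$$

They have no solution on all of $\Delta^2$. Indeed, a solution would make $F(p)=-\langle p,s(p)\rangle=\sup_q\langle p,-s(q)\rangle$ a finite convex entropy with selected subgradient $-s$ and divergence $D_s$. This contradicts $\kappa<\kappa^\star$.

We claim that (7) is already infeasible on $S^2$ for some finite $S\subset\Delta$ containing the vertices $e_y$. Given a solution on $S^2$, subtract the fixed vector $(s(e_y)_y)_y$ from every $s(q)$. This preserves $D_s$ and gives $s(q)_y=D_s(e_y,q)\in[0,\kappa B]$ for $q\in S$. Extend $s$ by zero outside $S$. If every such $S$ admitted a solution, the closed constraints (7) would have the finite intersection property in the compact product $([0,\kappa B]^K)^\Delta$. They would then have a common solution. This proves the claim.

For this $S$, Farkas' lemma gives weights $a,b\ge0$ on $S^2$ with

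$$\sum aD_s=\sum bD_s\quad\text{for every }s,\qquad\sum aT>\kappa\sum bT.$$

Scale their combined mass to one. Define the law of $(P,Q,Q')$ by placing, for each $(p,q)\in S^2$, mass $a(p,q)$ on $(p,p,q)$ and mass $b(p,q)$ on $(p,q,p)$. Then

$$\mathbb E\,s(Q')_Y-\mathbb E\,s(Q)_Y=\sum aD_s-\sum bD_s=0$$

for every $s$. Taking indicator functions shows that $(Q',Y)$ and $(Q,Y)$ have the same law. Moreover,

$$\mathbb E\,T(P,Q')=\sum aT>\kappa\sum bT=\kappa\,\mathbb E\,T(P,Q).$$

Thus $\beta_{\rm score}>\kappa$. Let $\kappa\uparrow\kappa^\star$. ∎

### B.2 Proof of Corollary 2.3

Use the atoms of the last triple as contexts, with truth $P$ and predictors $h=Q$ and $h'=Q'$. The two predictors tie under every score, and $\mathcal R(h')>\kappa\mathcal R(h)$. Add a context of small positive mass on which $h'$ reports the truth and $h$ does not. The strict risk inequality persists, and now $\mathcal R(h)>0$. Every finite-valued strictly proper score strictly prefers $h'$. ∎

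## C LOWER BOUNDS FOR ARBITRARY LEARNERS

### C.1 Hidden truths

Fix a learner achieving $\alpha$ with $\varphi(z)=z$ or $\varphi(z)=z_+$. Also fix $c\in\Delta$ and integers $k,N$. At sample size $n$, let $M=n^4$ and give $\mathcal X=\mathbb Z_k\times[M]$ the uniform law. We call $\{b\}\times[M]$ block $b$.

Let $|\mathcal H|\le N$, and let $\hat h^0$ be the learner's output on the *null instance*, whose truth is identically $c$. For spreads $\mu=(\mu_b)_{b\in\mathbb Z_k}$ of $c$, define

$$\mathcal R_\mu(h)=\frac1{kM}\sum_{(b,i)\in\mathcal X}\mathbb E_{P\sim\mu_b}T(P,h(b,i)).$$

**Lemma C.1.** *For every such $\mu$ and every $h\in\mathcal H$,*

$$\mathbb E\,\varphi\big(\mathcal R_\mu(\hat h^0)-\alpha\mathcal R_\mu(h)\big)\le\delta_n:=e_{n,N}+(3+\alpha)B/n^2.$$

*Proof.* Draw the truths $p_x$ independently, using $\mu_b$ on block $b$. Write $\mathcal R_p$ for the resulting risk and $\hat h$ for the learner's output. The guarantee holds for each realization of $p$, and $\varphi$ is nondecreasing. Therefore

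$$\mathbb E\,\varphi(\mathcal R_p(\hat h)-\alpha\mathcal R_p(h))\le e_{n,N}.$$

We couple this experiment with the null experiment. First draw the null sample and $\hat h^0$. Independently, draw a truth map $p'$ with the law of $p$.

- If the sampled contexts are distinct, keep the sample and set $\hat h=\hat h^0$. Put $p_x=p'_x$ at unobserved contexts. At each observed context in block $b$ with label $y$, independently give $p_x$ the value $r$ with probability $\mu_b(r)r_y/c_y$.
- If a context repeats, draw the truths, labels and output afresh, given the contexts.

Since each $\mu_b$ has mean $c$, labels at distinct contexts are marginally independent with law $c$. By Bayes' rule, this construction has the correct joint law.

A repetition has probability at most $n^2/M$. Without one, $|\mathcal R_p(\hat h)-\mathcal R_{p'}(\hat h^0)|\le Bn/M$. Given $\hat h^0$, the risk $\mathcal R_{p'}(\hat h^0)$ is an average of $kM$ independent variables in $[0,B]$, and its mean is $\mathcal R_\mu(\hat h^0)$. Hence

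$$\mathbb E|\mathcal R_p(\hat h)-\mathcal R_\mu(\hat h^0)|\le B(n^2/M+n/M+M^{-1/2})\le3B/n^2.$$

The same variance bound gives $\mathbb E|\mathcal R_p(h)-\mathcal R_\mu(h)|\le B/n^2$. The lemma follows because $\varphi$ is 1-Lipschitz. ∎

The law of $\hat h^0$ does not depend on $\mu$, and $\limsup_n\delta_n\le0$. The context law is always uniform, so it may be revealed to the learner.

### C.2 Free learners

Let $P$ have regular mean $c$, and let $Q=q$ be constant. Take $k=1$, let $\mu_0$ be the law of $P$, and let $\mathcal H$ consist of the constants $c$ and $q$. Put $r_n=\hat h^0(X)$ for a fresh uniform context $X$, independently of $P$.

The null instance has $\mathcal R^\star=0$, so $\varepsilon\,\mathbb E\,D_{F_0}(c,r_n)\le e_{n,2}$. The function $D_{F_0}(c,\cdot)$ is continuous on the compact set $\Delta$ and positive away from $c$. Thus $r_n\to c$ in probability. Lemma C.1 gives

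$$\mathbb E\,T(P,r_n)\le\alpha\,\mathbb E\,T(P,q)+\delta_n.$$

By boundedness and continuity at $c$, the left side tends to $\mathbb E\,T(P,c)$. Hence $\alpha\ge\beta_{\rm free}$.

### C.3 Lotteries

Take a triple from the lottery row and put $c=\mathbb EP$. Each conditional law of $P$ given $Q$ is a spread of $c$. With these laws fixed, both sides of (3) are continuous in the probabilities of $Q$. It therefore suffices to treat rational probabilities. Listing values with repetition, we may assume that $Q=q_i$ and $P\sim\nu_i$ for a uniform index $i\in\mathbb Z_k$, where each $\nu_i$ is a spread of $c$.

For $g\in\mathbb Z_k$, let $h_g$ report $q_{b+g}$ on block $b$, and set $\mathcal H=\{h_g:g\in\mathbb Z_k\}$. For $w\in\mathbb Z_k$, write $\mathcal R_w$ for $\mathcal R_\mu$ with $\mu_b=\nu_{b+w}$. Then

$$\mathcal R_w(h_g)=\frac1k\sum_b\mathbb E_{P\sim\nu_{b+w}}T(P,q_{b+g}).\tag{8}$$

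Thus $\mathcal R_w(h_w)=\mathbb E\,T(P,Q)$, whereas $k^{-1}\sum_w\mathcal R_w(h_g)=\mathbb E\,T(P,Q')$ for every $g$. Apply Lemma C.1 to $\mathcal R_w$ with comparator $h_w$, and average over $w$. Since $\hat h^0\in\mathcal H$, we obtain

$$\mathbb E\,T(P,Q')-\alpha\,\mathbb E\,T(P,Q)\le\delta_n.$$

Hence $\alpha\ge\beta_{\rm lot}$.

### C.4 Selection

Take a triple from the selection row and put $c=\mathbb EP$. The law of $(Q',Q)$ has equal marginals, so it is a circulation on a finite directed graph. It is therefore a mixture of uniform laws on the edges of directed cycles, with loops allowed. Attach to each edge the conditional law of $P$, which is a spread of $c$. By linearity, it suffices to prove (3) with constant $\alpha$ for one cycle.

We may thus assume that $(Q',Q)=(q_{i-1},q_i)$ and $P\sim\nu_i$ for a uniform $i\in\mathbb Z_k$. Use the construction of Section C.3. By (8),

$$\mathcal R_w(h_w)=\mathbb E\,T(P,Q),\qquad\mathcal R_w(h_{w-1})=\mathbb E\,T(P,Q').$$

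For some $w$, the output $\hat h^0$ equals $h_{w-1}$ with probability at least $1/k$. Lemma C.1 with $\varphi(z)=z_+$ gives

$$k^{-1}\big(\mathbb E\,T(P,Q')-\alpha\,\mathbb E\,T(P,Q)\big)_+\le\delta_n.$$

Hence $\alpha\ge\beta_{\rm sel}$. ∎

## D LEARNERS ATTAINING THE FACTORS

### D.1 Bounded linear majorants

Call $\psi:\mathbb R_+^K\to\mathbb R$ *$\Lambda$-admissible* if it is positively homogeneous and $\Lambda$-Lipschitz in $\ell_1$. Define

$$\operatorname{cav}\psi(p)=\sup\Big\{\sum_i\psi(p^i):\ p=\sum_ip^i\text{ is a finite decomposition in }\mathbb R_+^K\Big\}.$$

For $c\in\Delta$, this is the supremum of $\mathbb E\,\psi(P)$ over spreads of $c$.

**Lemma D.1.** *If $\psi$ is $\Lambda$-admissible and $c\in\Delta$ has positive coordinates, there is $u\in[-\Lambda,\Lambda]^K$ with $\psi\le\langle u,\cdot\rangle$ and $\langle u,c\rangle\le\operatorname{cav}\psi(c)$.*

*Proof.* The function $\operatorname{cav}\psi$ is finite, positively homogeneous and superadditive, hence concave. It has a supergradient $v$ at the interior point $c$. Evaluating the supergradient inequality at $0$ and $2c$ gives $\langle v,c\rangle=\operatorname{cav}\psi(c)$. It follows that $\psi\le\operatorname{cav}\psi\le\langle v,\cdot\rangle$. In particular, $v_y\ge\psi(e_y)\ge-\Lambda$.

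Put $u_y=\min\{v_y,\Lambda\}$, so that $\langle u,c\rangle\le\langle v,c\rangle$. Given $p\ge0$, obtain $p'$ by setting to zero the coordinates with $v_y>\Lambda$. Then

$$\psi(p)\le\psi(p')+\Lambda\|p-p'\|_1\le\langle v,p'\rangle+\Lambda\|p-p'\|_1=\langle u,p\rangle.\qquad∎$$

**Lemma D.2.** *Let $\pi$ be a distribution on a finite set $I$, and let $\Lambda,\eta>0$. Suppose that for every regular $c$ we have $\Lambda$-admissible functions $(\psi_i^c)_{i\in I}$ with*

$$\sum_i\pi_i\operatorname{cav}\psi_i^c(c)\le0.\tag{9}$$

*Then there are a finitely supported law $\nu$ on regular points and vectors $u_i\in[-\Lambda,\Lambda]^K$ such that*

$$\mathbb E_{c\sim\nu}\psi_i^c\le\langle u_i,\cdot\rangle\quad(i\in I),\qquad\sum_i\pi_iu_i\le\eta\mathbf1.$$

*Proof.* Take $u_i^c$ from Lemma D.1 and set $\bar u^c=\sum_i\pi_iu_i^c$. By (9), $\langle\bar u^c,c\rangle\le0$. Choose a finite $(\eta/\Lambda)$-net of $\Delta$ in $\ell_1$ consisting of regular points. For each $p\in\Delta$, some net point $c$ has $\langle\bar u^c,p\rangle\le\eta$. The minimax theorem for the finite matrix $(\bar u^c_y)$ gives a law $\nu$ on the net with $\mathbb E_\nu\bar u^c\le\eta\mathbf1$. Take $u_i=\mathbb E_\nu u_i^c$. ∎

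### D.2 Proof of Theorem 4.1

We prove each bound with the corresponding constant $\beta$ in place of $\alpha$. Duplicating the predictor if necessary, assume $|\mathcal H|=N\ge2$. Set $\eta=\frac B6\sqrt{\log N/n}$.

**Common procedure.** Each learner specifies an index set $I$, a constant $\Lambda$, and $\Lambda$-admissible functions $\psi^c_{t,x,i}$. Put $\theta=\Lambda^{-1}\sqrt{2\log|I|/n}$. At round $t=1,\dots,n$:

1. Set $\pi_{t,i}\propto\exp(\theta\sum_{s<t}z_{s,i})$.
2. For each context $x$, apply Lemma D.2 to $\pi_t$ and $(\psi^c_{t,x,i})$, making all choices by a fixed rule. This gives $\nu_{t,x}$ and $u_{t,i}(x)$.
3. Read $(X_t,Y_t)$ and set $z_{t,i}=u_{t,i}(X_t)_{Y_t}$.

We have $|z_{t,i}|\le\Lambda$ and $\sum_i\pi_{t,i}z_{t,i}\le\eta$. Hoeffding's lemma gives $\log\sum_i\pi_{t,i}e^{\theta z_{t,i}}\le\theta\eta+\theta^2\Lambda^2/2$. The left sides sum over $t$ to $\log\big(|I|^{-1}\sum_i e^{\theta\sum_tz_{t,i}}\big)$. On every sample, therefore,

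$$\max_i\frac1n\sum_tz_{t,i}\le\eta+\Lambda\sqrt{\frac{2\log|I|}{n}}.\tag{10}$$

Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ observations. Since $Y_t\sim p_{X_t}$,

$$\mathbb E_{t-1}z_{t,i}=\mathbb E_X\langle u_{t,i}(X),p_X\rangle\ge\mathbb E_X\mathbb E_{c\sim\nu_{t,X}}\psi^c_{t,X,i}(p_X).\tag{11}$$

Let $h^\star\in\mathcal H$ attain $\mathcal R^\star$.

**Free learner.** Take $\beta=\beta_{\rm free}$, $I=\mathcal H$, $\Lambda=2\beta B$, and

$$\psi^c_{t,x,h}(p)=T(p,c)-\beta T(p,h(x)).$$

The free row of (3) makes each term of (9) nonpositive. Choose $t$ uniformly and draw $\hat h(x)\sim\nu_{t,x}$ for each $x$. Take expectations in (10) and use (11) with $i=h^\star$. This gives

$$\mathbb E\,\mathcal R(\hat h)-\beta\mathcal R^\star\le\eta+2\beta B\sqrt{2\log N/n}\le3\beta B\sqrt{\log N/n}.$$

**Lottery learner.** Take $\beta=\beta_{\rm lot}$, $I=\mathcal H$, $\Lambda=2\beta B$, and

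$$\psi^c_{t,x,h}(p)=\sum_g\pi_{t,g}T(p,g(x))-\beta T(p,h(x)).$$

To verify (9), choose any spreads $\mu_h$ of $c$. Draw $h\sim\pi_t$ and $P\sim\mu_h$, and independently draw $g\sim\pi_t$. The triple $(P,h(x),g(x))$ satisfies the lottery condition. Apply (3) and take the supremum over the spreads.

The learner chooses $t$ uniformly and draws $\hat h\sim\pi_t$. Equations (10) and (11) give the same bound as for the free learner.

**Selection learner.** Take $\beta=\beta_{\rm sel}$. For fixed $x$ and regular $c$, give each directed edge $(g,h)\in\mathcal H^2$ the weight

$$w(g,h)=\operatorname{cav}\big[T(\cdot,g(x))-\beta T(\cdot,h(x))\big](c)\ \ge-\beta B.$$

Every closed walk $h_1,\dots,h_k,h_{k+1}=h_1$ has nonpositive weight. To see this, choose spreads $\mu_i$ of $c$, draw $i$ uniformly, and let $P\sim\mu_i$, $Q'=h_i(x)$ and $Q=h_{i+1}(x)$. This triple satisfies the selection condition. Apply (3) and take the supremum over the spreads.

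Let $U_x^c(g)$ be the largest weight of a walk starting at $g$, allowing the empty walk. It is finite because closed walks have nonpositive weight. Prepending an edge to a walk shows that

$$w(g,h)\le U_x^c(g)-U_x^c(h).\tag{12}$$

Since $w\ge-\beta B$, any two values of $U_x^c$ differ by at most $\beta B$. After subtracting its minimum, we have $0\le U_x^c\le\beta B$.

Run the common procedure with $I=\mathcal H^2$, $\Lambda=3\beta B$, and

$$\psi^c_{t,x,(g,h)}(p)=T(p,g(x))-\beta T(p,h(x))-\{U_x^c(g)-U_x^c(h)\}\|p\|_1.$$

Condition (9) follows from (12). Put $U_t(x,g)=\mathbb E_{c\sim\nu_{t,x}}U_x^c(g)$, and return a minimizer $\hat h$ of $g\mapsto\sum_tU_t(X_t,g)$, with a fixed tie rule. This learner is deterministic.

Define

$$Z_t(g)=z_{t,(g,h^\star)}+U_t(X_t,g)-U_t(X_t,h^\star).$$

Then $|Z_t(g)|\le4\beta B$, and (11) gives $\mathbb E_{t-1}Z_t(g)\ge\mathcal R(g)-\beta\mathcal R^\star$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$ every $g\in\mathcal H$ satisfies

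$$\mathcal R(g)-\beta\mathcal R^\star\le\frac1n\sum_tZ_t(g)+4\beta B\sqrt{\frac{2\log(N/\delta)}{n}}.$$

For $g=\hat h$, the $U_t$ terms have nonpositive sum. By (10), the remaining average is at most $\eta+6\beta B\sqrt{\log N/n}$. The claimed bound follows from $\frac16+6+4\sqrt2<12$. Taking $\delta=1/n$ and using $\mathcal R\le B$ shows that $\mathbb E(\mathcal R(\hat h)-\beta\mathcal R^\star)_+\to0$ uniformly over instances with at most $N$ predictors.

Thus $\alpha\le\beta$ in all three learning rows. Together with Appendices B and C, this proves Theorems 2.2 and 4.1. ∎

### D.3 Proof of Proposition 4.2

Put $\gamma=K+1$ and $T_0=\max_jR_j$. Then $T_0(p,q)=\max_{v\in V(q)}\langle v,p\rangle$, where $V(q)=\{\ell_j(q)-\ell:j\le m,\ \ell\in L_j\}$. For reports $q,q'$, we seek $w\in\mathbb R^K$ with $\|w\|_\infty\le(K+2)B_0$ and

$$T_0(p,q)-\gamma T_0(p,q')\le\langle w,p\rangle,\qquad T_0(p,q')-\gamma T_0(p,q)\le-\langle w,p\rangle\qquad(p\in\Delta).\tag{13}$$

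If $B_0=0$, take $w=0$. Otherwise the two left sides are $(K+2)B_0$-admissible. By (5) with $\varepsilon=0$, their concave envelopes have nonpositive sum. Apply Lemma D.2 with equal weights and let $\eta\downarrow0$ along a convergent subsequence. We obtain bounded linear majorants $u_1,u_2$ with $u_1+u_2\le0$. Then $w=u_1$ solves (13).

By the minimax theorem, the first inequality in (13) holds exactly when each $v\in V(q)$ admits $v'\in\operatorname{conv}V(q')$ with $v-w\le\gamma v'$ coordinatewise. The second inequality has the symmetric description. Finding $w$ is therefore a linear program of the stated size. Choose solutions by a fixed rule, with $w(q',q)=-w(q,q')$ and $w(q,q)=0$.

Set $W(q,q')=w(q,q')+\varepsilon\{s_0(q)-s_0(q')\}$. Then $W$ is antisymmetric, $\|W\|_\infty\le(K+2)B$, and

$$T(p,q)\le\gamma T(p,q')+\langle W(q,q'),p\rangle.$$

The matrix $\widehat G_{gh}=n^{-1}\sum_tW(g(X_t),h(X_t))_{Y_t}$ is skew-symmetric, so its game has value zero. Choose $\pi$ with $\sum_g\pi_g\widehat G_{gh}\le0$ for every $h$. With $G=\mathbb E\widehat G$,

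$$\sum_g\pi_g\mathcal R(g)-\gamma\mathcal R^\star\le\sum_g\pi_gG_{gh^\star}\le\max_g(G_{gh^\star}-\widehat G_{gh^\star}).$$

Hoeffding's inequality and a union bound over $g$ finish the proof. ∎

## E EXTREMAL TASK FAMILIES

Uniform continuity of $\nabla F_0$ gives $D_{F_0}(p,q)=o(t)$ whenever $\|p-q\|_1=O(t)$. We use this throughout.

### E.1 Sharpness in Theorem 3.1

For $m=1$, every factor equals one. Assume $m\ge2$. Identify a linear form $\phi$ on $\mathbb R^K$ with its coefficient vector. The task with loss vectors $\{0,\phi\}$ has regret $\phi(p)_+$ when the report $q$ satisfies $\phi(q)<0$, and regret $\phi(p)_-$ when $\phi(q)>0$.

**Free factor.** Let $k=\min\{m,K\}$. For small $t>0$, the points

$$p^i=(1-t)K^{-1}\mathbf1+te_i\qquad(1\le i\le K)$$

form a basis of $\mathbb R^K$. Let $\xi_1,\dots,\xi_K$ be the dual linear forms. Let $P$ be uniform on $p^1,\dots,p^k$, and put

$$c=\mathbb EP,\qquad q=-p^1+\frac2{k-1}\sum_{i=2}^kp^i.$$

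For small $t$, all these points lie in $\operatorname{ri}\Delta$, within $O(t)$ of each other. Use the $k$ tasks given by

$$\phi_1=t(\xi_1-2\xi_2),\qquad\phi_i=t\{\xi_i-(1+t)\xi_1\}\quad(2\le i\le k).$$

If $m>K$, add the task given by $\phi_0=-t\xi_1$, and fill any remaining places with duplicates.

Every form is negative at $c$, so $c$ is regular. Since $\phi_i(p^i)=t$ for $1\le i\le k$, we have $\mathbb E\,T(P,c)\ge t$.

At $q$, the form $\phi_1$ is negative and all the others are positive. The largest regret of report $q$ is therefore $t(1+t)$ at $p^1$. At $p^2,\dots,p^k$ all its regrets vanish, because $\phi_1\le0$ there and the other forms are nonnegative. Hence

$$\mathbb E\,T(P,q)=t/k+o(t).$$

The free row of Theorem 2.2 gives $\alpha_{\rm free}\ge k-o(1)$ as $t\downarrow0$.

**Lottery factor.** For $m\le K$, use $\alpha_{\rm lot}\ge\alpha_{\rm free}$. For $m>K$, keep the same family, so that $k=K$. The task $\phi_0$ gives $T(c,q)\ge t/K$.

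With probability $\rho\in(0,1)$, let the report be $Q=q$ and draw the truth as $P$ above. Otherwise let both the report and the truth equal $c$. Given the report, the truth has mean $c$. Adding an independent copy $Q'$ of $Q$ produces a lottery triple, so (3) implies

$$\rho(1-\rho)\{\mathbb E\,T(P,c)+T(c,q)\}\le\alpha_{\rm lot}\,\rho\,\mathbb E\,T(P,q).$$

Divide by $\rho$ and let $\rho\downarrow0$. Then

$$\alpha_{\rm lot}\ge\frac{t+t/K}{t/k+o(t)}=K+1-o(1).$$

**Score factor.** Use the $m$ threshold tasks

$$\phi_j(p)=p_1-(\tfrac12+jt^2)\sum_yp_y\qquad(1\le j\le m).$$

On the line $p(z)=(\frac12+z,\frac12-z,0,\dots,0)$, we have $\phi_j(p(z))=z-jt^2$. Suppose $T\le D_{F,f}\le\kappa T$. The function $g(z)=\langle f(p(z)),e_1-e_2\rangle$ is a subgradient selection of the convex function $F(p(z))$, so it is nondecreasing. For $z^\pm=(j\pm\frac12)t^2$,

$$t^2\{g(z^+)-g(z^-)\}=D_{F,f}(p(z^+),p(z^-))+D_{F,f}(p(z^-),p(z^+))\ge t^2,$$

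because task $j$ has regret $t^2/2$ in each direction. Summing over $j$ gives $g(z)-g(0)\ge m$ for $z\ge(m+1)t^2$. Therefore

$$D_{F,f}(p(t),p(0))=\int_0^t\{g(z)-g(0)\}\,dz\ge m\{t-(m+1)t^2\}.$$

Since $T(p(t),p(0))\le t+o(t)$, we obtain $\kappa^\star\ge m-o(1)$. Letting $t\downarrow0$ in the three constructions proves the three suprema. ∎

### E.2 Proof of Theorem 3.3

By Theorem 2.2 and the cited identity $\kappa^\star=C(A)$, it suffices to show $\alpha_{\rm free}\ge C(A)$. Choose $r\ge0$ with $Ar\le\mathbf1$ and $\bar a^\top r=C(A)$. Linear independence provides vectors $w_i$ with coordinate sum zero and $\langle v_l,w_i\rangle=\mathbf 1\{l=i\}$. Write $z_i(p)=\langle v_i,p-p_0\rangle$, and set

$$c=p_0-t^2\sum_iw_i,\qquad q=p_0+t^2\sum_iw_i.$$

For small $t>0$, the point $c$ is interior and every $z_i(c)$ is negative. Optimal actions of task $j$ at $c$ differ only on components with $a_{ji}=0$, so they have the same loss vector. Thus $c$ is regular. The regrets are

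$$R_j(p,c)=2\sum_ia_{ji}z_i(p)_+,\qquad R_j(p,q)=2\sum_ia_{ji}z_i(p)_-.$$

Let $P$ be uniform on the $d+1$ points

$$p^0=c-t\sum_ir_iw_i,\qquad p^i=c+tr_iw_i\quad(1\le i\le d),$$

counted with multiplicity. They lie in $\Delta$ for small $t$, and their mean is $c$.

For $i\ge1$, we have $T(p^i,c)=2t\bar a_ir_i+o(t)$ and $T(p^i,q)=o(t)$. Also, $T(p^0,q)=2t\max_j(Ar)_j+o(t)\le2t+o(t)$. The free row of Theorem 2.2, multiplied by $d+1$, gives

$$2t\,C(A)+o(t)\le\alpha_{\rm free}\{2t+o(t)\}.$$

Letting $t\downarrow0$ proves $\alpha_{\rm free}\ge C(A)$. The instances in Section C.2 use only the two constant predictors $c,q$ and a uniform context law, which proves the last assertion. ∎
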